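# Explaining First-Stage Decisions under Risk: A Universal Bound, a Dichotomy and a Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

An optimal decision of a stochastic program can be explained by a few reweighted scenarios under which it stays optimal. For linear two-stage programs that minimize expected cost, $\rho+1$ scenarios suffice, where $\rho$ is at most the number of first-stage variables. We study when such explanations survive in models that account for risk. First, the same bound holds for every criterion that is continuous, monotone, and quasiconvex in the scenario costs, including all spectral risk measures. The scenario sets that explain a decision are even the same for all these criteria. Second, among rank-dependent criteria satisfying a mild regularity assumption, risk aversion is necessary. Without it, there are programs with $\rho\le 6$ and arbitrarily many scenarios, none of which can be dropped. Third, programs with $n$ variables and a chance constraint of level $\varepsilon$ on convex sets admit explanations of bounded size if and only if $n\varepsilon<1$. Finally, a spectral risk constraint admits such explanations in every dimension if and only if its distortion is piecewise linear.

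**Keywords:** explainability, scenario reduction, risk measures, chance constraints, Carathéodory's theorem

## 1 Introduction

A decision computed from thousands of scenarios is hard to defend before those who must carry it out. Retrospective scenario reduction addresses this difficulty after the model has been solved. It keeps a few of the original scenarios and gives them new probabilities, chosen so that the decision is still optimal.

Rathi et al. (2024) proposed this approach. Belfer et al. (2026) gave it a general guarantee: a decision of a linear Two-Stage Stochastic Program (TSSP) can be explained by $\rho+1$ scenarios, however many the model contains. Their proof applies Carathéodory's theorem to an optimality condition that is linear in the probabilities.

Decisions with serious consequences are often based on risk measures or chance constraints rather than on expected cost. The linearity is then lost. Changing one probability moves quantiles, alters the weight of other scenarios, and may change the feasible set. This paper asks which of these models can still be explained by a number of scenarios that depends only on the dimension.

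### 1.1 Related Literature

The closest result is Proposition 2.4 of Belfer et al. (2026). Hanneke et al. (2025) prove a similar bound for averages of strictly convex losses. These results reach some risk measures through a reformulation. The Conditional Value-at-Risk (CVaR) becomes an expectation after adding one variable (Rockafellar and Uryasev 2000), so a mixture of $J$ CVaRs yields the bound $\rho+J+1$. This argument gives no bound for a general spectral risk measure (Acerbi 2002), which mixes a continuum of CVaRs. We remove the dependence on $J$.

Scenario reduction methods for tail risk retain the scenarios that contribute to the tail (Arpón et al. 2018, Fairbrother et al. 2022). The number of such scenarios generally grows with the size of the model.

A convex program whose constraints must hold in every scenario has at most $n$ support constraints (Calafiore and Campi 2005). For chance constraints, sampling gives approximate guarantees if the risk level may change (Luedtke and Ahmed 2008, Campi and Garatti 2011). We keep both the level and the decision fixed, and find exactly where the support-constraint bound stops applying.

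Several ideas in our proofs come from other areas. The link between undominated and optimal decisions is classical (see Pearce 1984). Our fixed-point argument is modeled on existence proofs for market equilibria (Debreu 1956). The lower bound for rank-dependent criteria uses the local utility functions of Machina (1982). The one for chance constraints uses the cycle lemma of Katona (1972) and a winding argument of the kind used for circular colorings (Vince 1988).

### 1.2 Contributions

1. For all continuous, monotone and quasiconvex criteria, the same scenario sets explain a given decision. Hence $\rho+1$ scenarios suffice (Section 3).
2. For regular rank-dependent criteria, we prove a dichotomy. Either the criterion is risk averse and $\rho+1$ scenarios suffice, or all scenarios may be needed when $\rho\le6$ (Section 4).
3. For chance constraints on convex sets, we locate the exact threshold $n\varepsilon=1$. We also classify spectral risk constraints (Section 5).

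Section 2 states the problem, and Section 6 concludes. All proofs are in Appendix A.

## 2 Retrospective Scenario Reduction under Risk

### 2.1 Programs and Criteria

Let $S$ be a finite scenario set and $\mathcal P_0$ its probability simplex. For nonempty $I\subseteq S$, let $\mathcal P(I):=\{p\in\mathcal P_0:\operatorname{supp}(p)\subseteq I\}$. The first-stage set is $X:=\{x\in\mathbb R^{n_1}_+:Ax=b\}$. The total cost in scenario $s$ is

$$F^s(x):=c^\top x+\min\{(f^s)^\top y: W^sy=h^s-T^sx,\ y\ge0\}.$$

We assume throughout that each $F^s$ is finite on $X$. It is then convex and piecewise linear. We write $F(x):=(F^s(x))_{s\in S}$ and $\rho:=\dim(M\ker A)\le n_1$, where $M$ stacks the matrices $T^s$.

Any finite family of convex piecewise linear functions on a polytope of $\mathbb R^n$ arises in this way, with $\rho\le n$. It suffices to translate the polytope, add slack variables, and let each recourse problem compute a maximum of affine functions. We describe our examples directly by such functions.

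A *criterion* is a function $R:\mathcal P_0\times\mathbb R^S\to\mathbb R$. Its optimal decisions are

$$X_R^*(p):=\arg\min_{x\in X}R(p,F(x)).$$

For the expectation $R(p,z)=p^\top z$, we write $X^*(p)$.

The *rank-dependent* criteria of Quiggin (1982) form a central class. They are defined by a continuous, strictly increasing disutility $u:\mathbb R\to\mathbb R$ and a continuous, nondecreasing distortion $g:[0,1]\to[0,1]$ with $g(0)=0$ and $g(1)=1$. Order the scenarios so that $z^{s_1}\ge z^{s_2}\ge\cdots$, and let $P_j:=p^{s_1}+\dots+p^{s_j}$, with $P_0:=0$. With $\underline z:=\min_s z^s$, set

$$
\begin{aligned}
R_{u,g}(p,z)&:=\sum_j u(z^{s_j})\big(g(P_j)-g(P_{j-1})\big) &&\text{(2.1)}\\
&\phantom{:}=u(\underline z)+\int_{\underline z}^{\infty} g\big(p\{s:z^s>\tau\}\big)\,du(\tau). &&\text{(2.2)}
\end{aligned}
$$

When $g$ is concave, $R_{u,g}(p,z)$ is the maximum of the sum in (2.1) over all orderings of $S$. This is the greedy formula for submodular functions (Lovász 1983). If, in addition, $u$ is the identity, we obtain the *spectral risk measure* $R_g$. For instance, $g(t)=\min\{t/\alpha,1\}$ gives the CVaR with tail probability $\alpha$.

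### 2.2 Problem Statement

Let $\tilde x$ be optimal under the initial probabilities $\tilde p$. A set $I\subseteq S$ *explains* a decision if that decision is optimal under some $p\in\mathcal P(I)$. Only the probabilities may change: the criterion and its parameters are fixed. We call the instance *irreducible* if no proper subset of $S$ explains $\tilde x$.

**Proposition 2.1** (Belfer et al. 2026, Prop. 2.4). *If $\tilde x\in X^*(q)$ for some $q\in\mathcal P_0$, then $\tilde x\in X^*(q')$ for some $q'\in\mathcal P_0$ with at most $\rho+1$ positive components.*

Removing scenarios does not increase $\rho$. We may therefore require $\operatorname{supp}(q')\subseteq\operatorname{supp}(q)$.

## 3 How Many Scenarios Suffice under Risk Aversion?

**Assumption 3.1.** The criterion $R$ is

- *continuous* on $\mathcal P_0\times\mathbb R^S$;
- *monotone*: $R(p,z)<R(p,z')$ whenever $z^s<z'^s$ for all $s\in\operatorname{supp}(p)$;
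- *quasiconvex*: the sublevel sets of $R(p,\cdot)$ are convex for every $p$.

The assumption holds for $R_{u,g}$ when $u$ is convex and $g$ is concave, and for the entropic risk measure. It also holds for every law-invariant convex risk measure that is finite on $L^r[0,1]$ for some $1\le r<\infty$, since such measures are norm continuous (Ruszczyński and Shapiro 2006). Law invariance itself is not required.

**Theorem 3.2.** *Let Assumption 3.1 hold, let $\tilde x\in X$, and let $I\subseteq S$ be nonempty. The following statements are equivalent:*

*(i) $\tilde x\in X^*_R(p)$ for some $p\in\mathcal P(I)$;*

*(ii) no $x\in X$ satisfies $F^s(x)<F^s(\tilde x)$ for all $s\in I$;*

*(iii) $\tilde x\in X^*(q)$ for some $q\in\mathcal P(I)$.*

*Consequently, every $\tilde x\in X^*_R(\tilde p)$ is explained by at most $\rho+1$ scenarios.*

The main step is from (iii) to (i). A criterion converts probabilities $p$ into risk-adjusted weights $q$. This conversion is nonlinear and may be set-valued, but it maps each face of the simplex into itself. A fixed-point argument then shows that it maps each face onto itself.

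The bound is attained for every such criterion. Take $X=[-1,1]^n$ and $n+1$ linear costs whose gradients form a simplex with the origin in its interior. At $\tilde x=0$, statement (ii) holds only for $I=S$.

Theorem 3.2 also reduces the search for short explanations to the risk-neutral case. For every $k$, the decisions explained by $k$ scenarios do not depend on $R$. The methods of Belfer et al. (2026) therefore select the right scenarios for all these criteria, provided that the weights are unrestricted and only the distance to $\tilde x$ is minimized. The weights are converted afterwards.

**Example 3.3** (Spectral risk measures). Suppose that $\tilde x\in X^*(q)$. Order $\operatorname{supp}(q)=\{s_1,\dots,s_k\}$ by nonincreasing cost at $\tilde x$. Choose $0=P_0\le\dots\le P_k=1$ with $g(P_j)=q^{s_1}+\dots+q^{s_j}$, and set $p^{s_j}:=P_j-P_{j-1}$. The greedy formula gives $R_g(p,z)\ge q^\top z$, with equality at $z=F(\tilde x)$. Hence $\tilde x$ is optimal under $p$. For the CVaR, one multiplies $q$ by $\alpha$ and gives the remaining mass to the cheapest selected scenario.

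## 4 Is Risk Aversion Necessary?

Trimmed means, inverse-S probability weighting and S-shaped disutilities all violate Assumption 3.1. They belong to the following class.

**Assumption 4.1** (Regular rank-dependent criteria). We have $R=R_{u,g}$, where $g$ is absolutely continuous and $u$ has a finite positive derivative outside a finite set.

Convexity of $u$ together with concavity of $g$ is the classical condition for $R_{u,g}$ to be averse to mean-preserving spreads (Chew et al. 1987). The same condition characterizes explainability.

**Theorem 4.2.** *Let Assumption 4.1 hold.*

*(i) If $u$ is convex and $g$ is concave, every optimal decision of every linear TSSP is explained by at most $\rho+1$ scenarios.*

*(ii) Otherwise, for every sufficiently large $K$, there is an irreducible linear TSSP with $K$ scenarios, $\rho\le6$, and a unique optimal decision under $\tilde p$.*

Thus no criterion in this class has an intermediate bound, such as one exponential in $\rho$. Any departure from risk aversion, however small, allows instances in which the only explanation is the entire scenario set.

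The proof arranges scenarios on a circle and places competing decisions at the vertices of a pyramid. Removing any of these scenarios makes some vertex better than the apex. Three further variables prevent the reduced model from moving probability away from the region where risk aversion fails.

## 5 Risk in the Constraints

### 5.1 Chance Constraints

Let $X\subseteq\mathbb R^n$ and $C^s\subseteq\mathbb R^n$, $s\in S$, be convex. For example, $C^s$ may consist of the decisions that admit a recourse in scenario $s$. For $\varepsilon\in(0,1)$, consider

$$(\mathrm{CCP}(p))\qquad \min\big\{c^\top x:\ x\in X,\ p\{s:x\notin C^s\}\le\varepsilon\big\}.$$

**Theorem 5.1.** *Let $n\ge1$ and $\varepsilon\in(0,1)$.*

*(i) If $n\varepsilon<1$, every optimal decision of $(\mathrm{CCP}(\tilde p))$ is explained by at most $n$ equally likely scenarios.*

*(ii) If $n\varepsilon\ge1$, there are irreducible instances with arbitrarily many scenarios, in which $X$ is a polytope and every $C^s$ is a half-space. Their optimal value is $1$ under $\tilde p$, and at most $1/2$ under every $p$ with a zero component.*

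Part (i) is the usual argument from Helly's theorem. The contribution is part (ii), which shows that no bound of any size holds beyond its range. At level $5\%$, every decision with 19 variables is explained by 19 scenarios. With 20 variables, arbitrarily many may be needed.

A similar statement holds for the objective $\operatorname{VaR}_\varepsilon(p,z):=\min\{\tau:p\{s:z^s>\tau\}\le\varepsilon\}$, whose distortion is discontinuous.

**Corollary 5.2.** *For $R=\operatorname{VaR}_\varepsilon$, every optimal decision is explained by at most $\rho+1$ scenarios if $(\rho+1)\varepsilon<1$. There are also irreducible linear TSSPs with $\rho\le\lceil1/\varepsilon\rceil$ and arbitrarily many scenarios.*

### 5.2 Spectral Risk Constraints

Let $X\subseteq\mathbb R^n$ be a polyhedron, and let $F^s$ and $G^s$ be convex piecewise linear functions on $\mathbb R^n$. Consider

$$\min\big\{p^\top F(x):\ x\in X,\ R_g(p,G(x))\le0\big\}. \tag{5.1}$$

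**Proposition 5.3.** *Let $R_g$ be a spectral risk measure. If $g$ is piecewise linear with $J$ breakpoints in $(0,1)$, every optimal decision of (5.1) is explained by at most $n+J+2$ scenarios. Otherwise, there are irreducible instances with $n=2$ and arbitrarily many scenarios.*

A risk measure can thus be explainable as an objective and unexplainable as a constraint, although both programs are convex.

## 6 Discussion and Future Work

Short scenario explanations do not require an expected-cost objective. They exist, with the same scenario sets, for every criterion satisfying Assumption 3.1. Among regular rank-dependent criteria, they are guaranteed exactly under risk aversion. For chance constraints, the guarantee depends only on $n\varepsilon$.

Three questions remain. The converse in Theorem 4.2 is proved only for rank-dependent criteria. Corollary 5.2 leaves the value $\rho=\lceil1/\varepsilon\rceil-1$ undecided. Finally, the conversion of weights is explicit for spectral risk measures but relies on a fixed point in general, and we do not know its complexity.

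## A Proofs

Symbols introduced in the constructions below are unrelated to the program data of Section 2.1.

### A.1 Proof of Theorem 3.2

**Lemma A.1.** *Let Assumption 3.1 hold, and let $\tilde z\in\mathbb R^S$ and $q^*\in\mathcal P(I)$. There is $p\in\mathcal P(I)$ such that $R(p,z)<R(p,\tilde z)$ implies $(q^*)^\top z<(q^*)^\top\tilde z$.*

*Proof.* For $p\in\mathcal P(I)$, define

$$L(p):=\{z:R(p,z)<R(p,\tilde z)\},\qquad D(p):=\{q\in\mathcal P_0:q^\top z\le q^\top\tilde z\ \text{ for all }z\in L(p)\}.$$

The set $L(p)$ is open and convex, and does not contain $\tilde z$. Hence some $q\ne0$ satisfies $q^\top z\le q^\top\tilde z$ on $L(p)$. By monotonicity, $L(p)$ contains every $z$ with $z^s<\tilde z^s$ on $\operatorname{supp}(p)$. Any such $q$ is therefore nonnegative and vanishes outside $\operatorname{supp}(p)$. It follows that $D(p)$ is nonempty and convex, and that

$$\operatorname{supp}(q)\subseteq\operatorname{supp}(p)\qquad\text{for all }q\in D(p). \tag{A.1}$$

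The graph of $D$ is closed. Indeed, if $p_k\to p$ and $z\in L(p)$, continuity gives $z\in L(p_k)$ for large $k$, so the defining inequality passes to the limit.

Apply Kakutani's theorem on $\mathcal P(I)\times\mathcal P(I)$ to the correspondence

$$(p,q)\mapsto\Big(\arg\max_{p'\in\mathcal P(I)}(q^*-q)^\top p'\Big)\times D(p),$$

and let $(p,q)$ be a fixed point. Suppose that $q\ne q^*$. The largest component of $q^*-q$ is then positive, so $(q^*)^s>q^s$ for every $s\in\operatorname{supp}(p)$. By (A.1), these components of $q$ sum to one. Those of $q^*$ then sum to more than one, which is impossible. Hence $q^*\in D(p)$. The inequality on $L(p)$ is strict because $L(p)$ is open. □

*Proof of Theorem 3.2.* Monotonicity shows that (i) implies (ii).

Under (ii), the convex subsets $\{z:z^s<F^s(\tilde x),\ s\in I\}$ and $\{z:\exists x\in X,\ z^s\ge F^s(x),\ s\in I\}$ of $\mathbb R^I$ are disjoint. A separating vector is nonnegative, and normalizing it gives (iii).

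Under (iii), apply Lemma A.1 with $q^*=q$ and $\tilde z=F(\tilde x)$. A decision better than $\tilde x$ under $R(p,\cdot)$ would have a smaller expected cost under $q$. This gives (i).

Finally, if $\tilde x\in X_R^*(\tilde p)$, then (iii) holds with $I=S$. By Proposition 2.1, it holds for some $I$ with $|I|\le\rho+1$, and so does (i). □

### A.2 A Construction for Nonconvex Disutilities

We first treat a criterion that is linear in the probabilities. Norms are Euclidean, and $\bar\pi$ denotes the uniform distribution on $\mathbb Z_N$.

**Lemma A.2.** *Let $\psi:\mathbb R\to\mathbb R$ be continuous and nondecreasing. Let $z_0\in\mathbb R$ and $r>0$ satisfy*

$$\int_0^1\psi(z_0+r\cos2\pi\theta)\,d\theta<\psi(z_0). \tag{A.2}$$

*Suppose that $\psi$ is differentiable at $z_0$ and has a finite positive derivative at all but finitely many points of $[z_0-r,z_0]$. For every sufficiently large $N$, there are a polytope $Y\subset\mathbb R^3$ containing $0$, a linear function $\ell$, a number $\kappa>0$, and convex piecewise linear functions $\varphi^s:Y\to[z_0-r,z_0+2r]$, $s\in\mathbb Z_N$, with $\varphi^s(0)=z_0$, such that*

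$$V(\pi,y):=\sum_s\pi^s\psi(\varphi^s(y))-\psi(z_0)+\ell(y)$$

*has the following properties:*

*(a) $V(\bar\pi,y)\ge\kappa\|y\|$ for all $y\in Y$;*

*(b) $\min_{y\in Y}V(\pi,y)\le-\kappa$ for every distribution $\pi$ with a zero component.*

*Proof.* **The pyramid.** Let $e_s$, $s\in\mathbb Z_N$, be equally spaced unit vectors of the plane, in cyclic order. For $\|v\|\le r$, set

$$\gamma(v):=\psi(z_0)-\frac1N\sum_s\psi(z_0+e_s^\top v).$$

Since $\sum_se_s=0$, we have $\gamma(v)=o(\|v\|)$. By (A.2), $\gamma(re_0)>0$ for large $N$. The ratio $\gamma(v)/(\|v\|+\|v\|^2)$ thus attains a maximum $D>0$ at some $v_0\ne0$. Let $r_0:=\|v_0\|$, and let $v_j$ be the image of $v_0$ under the rotation taking $e_0$ to $e_j$. By symmetry, every $v_j$ is a maximizer.

At least $\lfloor N/2\rfloor$ of the numbers $z_0+e_0^\top v_j$ lie in $[z_0-r,z_0]$, and each value occurs at most twice. For large $N$, we may therefore shift the indices of the $v_j$ so that $\psi$ has a derivative $d>0$ at $\zeta:=z_0+e_0^\top v_0$. Then $z_0+e_j^\top v_j=\zeta$ for all $j$. From now on, $N$ is fixed.

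Let $Y$ be the pyramid with apex $0$ and base vertices $y_j:=(v_j,1)$. For $y=(v,\lambda)\in Y$, set

$$\ell_0(y):=D(r_0+r_0^2)\lambda,\qquad V_0(y):=\ell_0(y)-\gamma(v).$$

The function $V_0$ vanishes at every vertex. Since $\|v\|\le r_0\lambda$, it satisfies $V_0(y)\ge D(r_0^2\lambda-\|v\|^2)$.

Write $y$ as a convex combination of the vertices, with weights $\alpha_i$. Then $r_0^2\lambda-\|v\|^2$ is the variance of the distinct points $0,v_0,\dots,v_{N-1}$ under these weights. This variance is at least a positive constant times $1-\sum_i\alpha_i^2\ge1-\max_i\alpha_i$. The distance $\delta(y)$ from $y$ to its nearest vertex is at most $(1-\max_i\alpha_i)\operatorname{diam}Y$. Hence, for some $c_0>0$,

$$V_0(y)\ge c_0\,\delta(y),\qquad y\in Y. \tag{A.3}$$

**The perturbation.** Let $h_j:Y\to[0,1]$ be the positive part of an affine function that equals $1$ at $y_j$ and is negative at the other vertices. For a small $\beta\in(0,r)$, define

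$$\varphi^s(y):=z_0+e_s^\top v+\beta h_s(y),\qquad \ell(y):=\ell_0(y)-\beta d\,\nu\lambda,\qquad \nu:=\frac1N-\frac1{4N^2}.$$

**Property (a).** We have

$$V(\bar\pi,y)=V_0(y)-\beta d\,\nu\lambda+\frac1N\sum_s\big[\psi(\varphi^s(y))-\psi(z_0+e_s^\top v)\big],$$

and every bracket is nonnegative. If the apex is a nearest vertex of $y$, then (A.3) gives $V(\bar\pi,y)\ge c_0\|y\|/2$ for small $\beta$.

Otherwise, let $y_j$ be a nearest vertex. If $c_0\delta(y)\ge\beta d/N$, then $V(\bar\pi,y)\ge\beta d/(4N^2)$. If not, then $\|y-y_j\|=O(\beta)$. In that case $h_j(y)=1-O(\beta)$, and both arguments in the $j$th bracket equal $\zeta+O(\beta)$. This bracket equals $\beta d+o(\beta)$, uniformly in $y$, so $V(\bar\pi,y)\ge\beta d/(4N^2)-o(\beta)$. Since $Y$ is bounded, (a) holds for every small $\beta$ and some $\kappa>0$.

**Property (b).** Define the matrix $\Lambda$ by

$$\Lambda_{js}:=\psi(z_0+e_s^\top v_j)-\psi(z_0)+\ell_0(y_j).$$

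It is circulant. Its row and column sums vanish because $V_0(y_j)=0$. Let

$$\Delta:=\psi(\zeta+\beta)-\psi(\zeta)=\beta d+o(\beta),\qquad \omega:=(\Lambda+\Delta\,\mathrm{Id})(\pi-\bar\pi).$$

Then

$$V(\pi,y_j)=(\Lambda\pi)_j+\Delta\pi^j-\beta d\,\nu=\omega_j+\frac{\Delta}{4N^2}+o(\Delta), \tag{A.4}$$

where the last term does not depend on $\pi$.

A circulant matrix is normal. The singular values of $\Lambda+\Delta\,\mathrm{Id}$ are thus the numbers $|\mu+\Delta|$, where $\mu$ ranges over the eigenvalues of $\Lambda$. They are all at least $\Delta$ once $2\Delta$ is smaller than every nonzero $|\mu|$.

If $\pi$ has a zero component, then $\|\pi-\bar\pi\|\ge1/N$, so $\sum_j|\omega_j|\ge\Delta/N$. Since $\sum_j\omega_j=0$, some $\omega_j$ is at most $-\Delta/(2N^2)$. By (A.4), $V(\pi,y_j)\le-\Delta/(8N^2)$ for small $\beta$. Decreasing $\kappa$ if necessary gives (b). □

### A.3 Proof of Theorem 4.2

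Part (i) follows from Theorem 3.2. For part (ii), we embed Lemma A.2 in a group of scenarios of small total probability. Call a number *regular* if $u$ has a finite positive derivative there.

**Step 1: the local disutility.** We distinguish two cases.

*Case 1: $g$ is not concave.* By absolute continuity, there are points of differentiability $0<a<b<1$ with $g'(a)<g'(b)$. Let $\sigma:=g'(a)/g'(b)\in[0,1)$, choose a regular $z_{\rm mid}$, and set

$$\psi(z):=\begin{cases}u(z),&z\le z_{\rm mid},\\ u(z_{\rm mid})+\sigma\big(u(z)-u(z_{\rm mid})\big),&z\ge z_{\rm mid}.\end{cases}$$

The left derivative of $\psi$ at $z_{\rm mid}$ exceeds its right derivative. A first-order expansion shows that (A.2) holds with center $z_{\rm mid}$ and some small $r$. By continuity, it also holds with a regular center $z_0<z_{\rm mid}$.

*Case 2: $g$ is concave and $u$ is not convex.* Choose $b\in(0,1)$ with $g'(b)>0$, and set $\psi:=u$. On some compact interval, $u$ minus its chord has a positive maximum. Inequality (A.2) holds at the leftmost maximizer for small $r$, and hence at a nearby regular point $z_0$. Choose a regular $z_{\rm mid}>z_0+2r$.

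In both cases, fix a large $N$ and apply Lemma A.2. Choose regular numbers $z_{\rm top}>\max\{z_{\rm mid},z_0+2r\}$ and $z_{\rm low}<z_0-r$. Note that $g(b)<1$, because $g'(b)>0$.

**Step 2: the probabilities.** The scenarios are $\mathrm{top}$, $\mathrm{mid}$, the elements of $\mathbb Z_N$, and $\mathrm{low}$. We omit $\mathrm{top}$ in Case 2, and also in Case 1 if $g(a)=0$. Set

$$S_1:=\{\mathrm{top}\}\cap S,\qquad S_2:=S_1\cup\{\mathrm{mid}\},\qquad S_3:=S_2\cup\mathbb Z_N.$$

In this proof, $P_i:=p(S_i)$ and $\tilde P_i:=\tilde p(S_i)$.

For a small $w>0$, define $\tilde p$ by $\tilde P_2=b$ and $\tilde P_3=b+w$, with equal masses on $\mathbb Z_N$. If $\mathrm{top}$ is present, choose $\tilde P_1\in(0,a)$ with $g(\tilde P_1)=g(a)-2w^2$. Call $p$ *pinned* if

$$|g(P_i)-g(\tilde P_i)|\le w^2,\qquad i=1,2,3.$$

The following estimates hold as $w\to0$, uniformly over pinned $p$ and $\xi\in[0,2w]$. Since $g$ is nondecreasing and $g'(b)>0$, we have $P_2=b+o(w)$ and $P_3=b+w+o(w)$. Hence

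$$p(\mathbb Z_N)=w+o(w),\qquad g(P_2+\xi)-g(P_2)=g'(b)\xi+o(w). \tag{A.5}$$

In Case 1, we also have

$$g(P_1+\xi)-g(P_1)=g'(a)\xi+o(w). \tag{A.6}$$

To check (A.6), suppose first that $\mathrm{top}$ is omitted. Then $P_1=0$ and $g$ vanishes on $[0,a]$, so the claim holds. Otherwise, $g(a)-3w^2\le g(P_1)\le g(a)-w^2$, and thus $P_1<a$. If $g'(a)>0$, this gives $P_1=a+o(w)$, and (A.6) follows. If $g'(a)=0$, the left side of (A.6) lies between $0$ and $g(a+2w)-g(a)+3w^2=o(w)$.

These estimates also show that, for small $w$, a pinned $p$ gives positive mass to every scenario outside $\mathbb Z_N$.

**Step 3: the costs on $Y$.** Define $Z^s(y):=\varphi^s(y)$ for $s\in\mathbb Z_N$, and

$$Z^{\rm top}(y):=z_{\rm top},\qquad Z^{\rm mid}(y):=z_{\rm mid},\qquad Z^{\rm low}(y):=z_{\rm low}+\frac{w\,g'(b)\,\ell(y)}{(1-g(b))\,u'(z_{\rm low})}.$$

For small $w$, we have $Z^{\rm low}<z_0-r$ on $Y$. Let $p$ be pinned, and let $\pi$ be its conditional distribution on $\mathbb Z_N$. Write $H_y(\tau):=p\{s:Z^s(y)>\tau\}$. By (2.2),

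$$
\begin{aligned}
R(p,Z(y))-R(p,Z(0))={}&(1-g(P_3))\big[u(Z^{\rm low}(y))-u(z_{\rm low})\big]\\
&+\int_{z_0-r}^{z_0+2r}\big[g(H_y(\tau))-g(H_0(\tau))\big]\,du(\tau).
\end{aligned}
$$

The first term equals $wg'(b)\ell(y)+o(w)\|y\|$.

In the integral, $H_y(\tau)$ is $p\{s\in\mathbb Z_N:\varphi^s(y)>\tau\}$ plus a constant. This constant is $P_2$ for $\tau<z_{\rm mid}$ and $P_1$ otherwise. By (A.5) and (A.6), the integrand equals

$$w\,g'(b)\,\chi(\tau)\big[\pi\{s:\varphi^s(y)>\tau\}-\mathbf 1_{z_0>\tau}\big]+o(w),$$

where $\chi(\tau)=1$ for $\tau<z_{\rm mid}$ and $\chi(\tau)=\sigma$ otherwise. The second range occurs only in Case 1. In both cases, $d\psi=\chi\,du$ on the interval of integration.

The integrand vanishes unless $|\tau-z_0|\le\max_s|\varphi^s(y)-z_0|$. This interval has $u$-measure $O(\|y\|)$, because the $\varphi^s$ are Lipschitz and $u$ is continuous and differentiable at $z_0$. Therefore,

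$$R(p,Z(y))-R(p,Z(0))=w\,g'(b)\big[V(\pi,y)+o(1)\|y\|\big],$$

uniformly over pinned $p$ and $y\in Y$. By Lemma A.2, we can fix $w$ and $\kappa'>0$ such that:

- **(I)** $R(\tilde p,Z(y))\ge R(\tilde p,Z(0))+\kappa'\|y\|$ on $Y$;
- **(II)** if $p$ is pinned and has a zero component, then $R(p,Z(y))<R(p,Z(0))$ for some $y\in Y$.

**Step 4: forcing $p$ to be pinned.** For $t\in\mathbb R^3$, set

$$E^s(t):=\sum_{i=1}^3\Big[t_i\big(\mathbf 1_{s\in S_i}-g(\tilde P_i)\big)+w^2|t_i|\Big],\qquad F^s(y,t):=Z^s(y)+\frac{E^s(t)}{u'(Z^s(0))}.$$

These costs are convex and piecewise linear. Since each $Z^s(0)$ is regular,

$$u(F^s(y,t))=u(Z^s(y))+E^s(t)+o(\|(y,t)\|)\qquad\text{as }(y,t)\to0.$$

Near the origin, the groups $\mathrm{top}$, $\mathrm{mid}$, $\mathbb Z_N$ and $\mathrm{low}$ are strictly ordered by cost, and $E^s(t)$ is constant on each group. Adding $E^s(t)$ to the disutilities thus preserves the ordering in (2.1), in which $S_i$ has total weight $g(P_i)$. Moreover, (2.1) is $1$-Lipschitz in the vector of disutilities for the maximum norm. For every $p\in\mathcal P_0$, it follows that

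$$R(p,F(y,t))=R(p,Z(y))+\sum_{i=1}^3\Big[t_i\big(g(P_i)-g(\tilde P_i)\big)+w^2|t_i|\Big]+o(\|(y,t)\|). \tag{A.7}$$

By (I) and (A.7), the origin is a strict local minimizer on $Y\times\mathbb R^3$ under $\tilde p$. For $y$ outside a neighborhood of $0$, (I) gives a positive margin at $t=0$. By uniform continuity, a positive margin remains for small $t$. Hence, for some $\eta>0$, the origin is the unique minimizer on $X:=Y\times[-\eta,\eta]^3\subset\mathbb R^6$.

Suppose that the origin is optimal under some $p$. Take $y=0$ in (A.7), and vary each $t_i$ in both directions. This shows that $p$ is pinned. By (II), $p$ has no zero component, so the instance is irreducible. It has $N+2$ or $N+3$ scenarios, according to the choices in Step 1, and $N$ is any sufficiently large integer. □

### A.4 Proof of Theorem 5.1

**Part (i).** Let $J:=\{s:\tilde x\in C^s\}$, so that $\tilde p(J)\ge1-\varepsilon$. By optimality, the convex sets $\{x\in X:c^\top x<c^\top\tilde x\}$ and $C^s$, $s\in J$, have no common point. By Helly's theorem, at most $n+1$ of them have no common point. The first set is among them, since all the others contain $\tilde x$.

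Let $I\subseteq J$ index the remaining ones, adding any element of $J$ if there are none. Under the uniform distribution on $I$, each selected scenario has probability at least $1/n>\varepsilon$. The feasible set is then $X\cap\bigcap_{s\in I}C^s$, on which $\tilde x$ is optimal.

**Part (ii).** Surplus variables can be fixed to zero. We therefore assume $n=\lceil1/\varepsilon\rceil\ge2$, and set

$$\mu_0:=1-(n-2)\varepsilon\in(\varepsilon,2\varepsilon],\qquad\theta:=1-\varepsilon/\mu_0\in(0,1/2].$$

For a large $K$, let $m/N$ be the largest fraction strictly below $\theta$ with denominator at most $K$, in lowest terms. Both $m$ and $N$ tend to infinity with $K$, so we may assume $m\ge2$. We have $2m<N$ and $(m+1)/N\ge\theta$. Moreover,

$$\text{no fraction with denominator less than }N\text{ lies in }[m/N,\theta). \tag{A.8}$$

*The polygon.* Choose $-1=\xi_1<\dots<\xi_N=1$. Let $\Pi$ be the convex polygon with consecutive vertices $\tilde y:=(0,1)$ and $v_i:=(\xi_i,\xi_i^2/2)$, $i=1,\dots,N$.

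For $s\in\mathbb Z_N$, let $B_s:=\{s,\dots,s+m-1\}$, with indices modulo $N$. Let $\Pi_s$ be the convex hull of the $v_i$ with $i\in B_s$, together with $\tilde y$ if $B_s$ contains $1$ or $N$. These vertices are consecutive on $\Pi$. Hence $\Pi_s=\{y\in\Pi:a_s^\top y\le b_s\}$ for some $a_s\ne0$ and $b_s$. Exactly $m+1$ of these sets contain $\tilde y$.

Every other point lies in at most $m$ of them. Indeed, if $B_s\cap B_{s'}=\emptyset$, the two runs of vertices are disjoint or share only the endpoint $\tilde y$, so $\Pi_s\cap\Pi_{s'}\subseteq\{\tilde y\}$. The arcs of the sets containing a point $y\ne\tilde y$ thus intersect pairwise. We conclude with Katona's argument. If $B_s$ is one of these arcs, every other one belongs to a pair $\{B_{s+i},B_{s+i-m}\}$ with $0<i<m$. The two arcs in each pair are disjoint, so at most $m$ arcs occur.

*The instance.* Write $x=(y,t)\in\mathbb R^2\times\mathbb R^{n-2}$, and let $e_j$ denote the coordinate vectors of $\mathbb R^{n-2}$. Let $X$ be the convex hull of $\Pi\times\{0\}$ and the points $(0,e_j)$. The objective is the second coordinate of $y$. It equals $1$ at $\tilde x:=(\tilde y,0)$ and at most $1/2$ at every other vertex.

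Scenario $s\in\mathbb Z_N$ requires $a_s^\top y\le b_s(1-\sum_jt_j)$. There are $n-2$ additional scenarios, the $j$th of which requires $t_j\le0$.

Let $\mu:=1$ if $n=2$. Otherwise, choose $\mu$ slightly below $\mu_0$. In both cases, we can ensure that

$$\mu\Big(1-\frac{m+1}N\Big)\le\varepsilon<\mu\Big(1-\frac mN\Big).$$

Let $\tilde p$ spread the mass $\mu$ uniformly on $\mathbb Z_N$, and the rest uniformly on the additional scenarios. Each additional scenario has probability greater than $\varepsilon$, so every feasible point has $t=0$. By the counts above, $\tilde x$ is feasible and no other point is. The optimal value is $1$.

*Irreducibility.* Suppose that no vertex of $X$ other than $\tilde x$ is feasible under $p$. It suffices to show that $p$ has full support.

The vertex $(0,e_j)$ violates only the $j$th additional scenario. That scenario therefore has probability greater than $\varepsilon$, and $\mu':=p(\mathbb Z_N)\le\mu_0$. Infeasibility of $(v_i,0)$ gives $\mu'-p\{s:i\in B_s\}>\varepsilon$. In particular, $\mu'>0$. Let $\pi$ be the conditional distribution on $\mathbb Z_N$. Any $m$ consecutive scenarios then have $\pi$-mass less than $1-\varepsilon/\mu'\le\theta$.

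Extend $\pi$ periodically to $\mathbb Z$. For $s$ in its support, let $\phi(s)$ be the smallest support point that is at least $s+m$. The interval $[s,\phi(s))$ has length at least $m$ and mass less than $\theta$. The map $\phi$ induces a map on the support modulo $N$, which has a cycle. Thus $\phi^j(s)=s+lN$ for some $s$, some integer $l$, and some $j$ between $1$ and the number of support points in $\mathbb Z_N$.

Summing lengths and masses along the cycle gives $jm\le lN$ and $l<j\theta$. Hence $l/j\in[m/N,\theta)$, and (A.8) yields $j\ge N$. All scenarios therefore have positive probability. □

### A.5 Proof of Corollary 5.2

Suppose that $(\rho+1)\varepsilon<1$. Let $v$ be the optimal value, and set $J:=\{s:F^s(\tilde x)\le v\}$ and $J':=\{s:F^s(\tilde x)=v\}$. Since $\tilde p(J)\ge1-\varepsilon$, every $x\in X$ satisfies

$$\max_{s\in J}F^s(x)\ge\operatorname{VaR}_\varepsilon(\tilde p,F(x))\ge v.$$

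If some $x$ improved all the costs in $J'$ strictly, a short step from $\tilde x$ toward $x$ would contradict this inequality. Theorem 3.2, applied to the expectation, and Proposition 2.1 thus give a set $I\subseteq J'$ with $|I|\le\rho+1$ and $\max_{s\in I}F^s\ge v$ on $X$. Under the uniform distribution on $I$, the criterion equals this maximum. Hence $I$ explains $\tilde x$.

For the second statement, take the instance of Appendix A.4. Write its objective as $c^\top x$ and its scenario constraints as $\ell_s(x)\le0$, with $\ell_s$ affine. Set $F^s(x):=c^\top x+L\max\{\ell_s(x),0\}$.

Under $\tilde p$, the Value-at-Risk of the terms $\max\{\ell_s(x),0\}$ is continuous, piecewise linear and nonnegative on $X$, and vanishes only at $\tilde x$. It is therefore at least a positive multiple of $\|x-\tilde x\|$, so $\tilde x$ is optimal for large $L$. If $p$ has a zero component, some other vertex satisfies the chance constraint. The criterion is at most $1/2$ there, and at least $1$ at $\tilde x$. □

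### A.6 Proof of Proposition 5.3

Suppose that $g$ is piecewise linear, with breakpoints $\alpha_1,\dots,\alpha_J$. Then $g(t)=\lambda_0t+\sum_j\lambda_j\min\{t/\alpha_j,1\}$ with $\lambda\ge0$. The formula of Rockafellar and Uryasev (2000) gives

$$R_g(p,z)=\min_{\eta\in\mathbb R^J}\sum_sp^sH(z^s,\eta),\qquad H(\zeta,\eta):=\lambda_0\zeta+\sum_j\lambda_j\Big(\eta_j+\frac{\max\{\zeta-\eta_j,0\}}{\alpha_j}\Big).$$

Problem (5.1) is thus a polyhedral convex program in $(x,\eta)$. At an optimal point $(\tilde x,\tilde\eta)$, it has a Lagrange multiplier $\mu\ge0$. There are subgradients $\gamma^s$ of $F^s(x)+\mu H(G^s(x),\eta)$ at this point such that $-\sum_s\tilde p^s\gamma^s$ is normal to $X\times\mathbb R^J$.

By Carathéodory's theorem, some $p$ with at most $n+J+2$ positive components preserves the mean of the vectors $(\gamma^s,H(G^s(\tilde x),\tilde\eta))\in\mathbb R^{n+J+1}$. Feasibility, complementarity and stationarity are all preserved, so $\tilde x$ is optimal under $p$.

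Suppose now that $g$ is not piecewise linear. By Straszewicz's theorem, its hypograph has infinitely many exposed points. For any $N\ge2$, choose $0<\tilde P_1<\dots<\tilde P_{N-1}<1$ and affine functions $L_j\ge g$ that touch $g$ only at $\tilde P_j$. Let $S=\{1,\dots,N\}$, let $\tilde p$ have partial sums $\tilde P_j$, and let $P_j$ denote the partial sums of $p$. On $X:=[0,1]\times[0,N]$, set

$$G^s(x):=(N-s)x_1-x_2,\qquad F^s(x):=x_2-x_1\sum_{j<N}L_j(\mathbf 1_{s\le j}).$$

By (2.1), the constraint reads $x_2\ge x_1\sum_{j<N}g(P_j)$. For fixed $x_1$, the smallest objective value is therefore

$$x_1\sum_{j<N}\big(g(P_j)-L_j(P_j)\big).$$

The sum vanishes for $p=\tilde p$ and is negative for every other $p$. Hence $\tilde x=0$ is optimal only under $\tilde p$, which has full support. □
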